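\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{A Direct Proof of the Wadayama--Fujii Bound on Minimum Cut
Capacity of Weighted Random Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The minimum cut capacity of a network with random links is a random
variable. Wadayama and Fujii gave a lower bound on the probability that
it reaches a prescribed value, for a uniformly random simple graph with
$k$ vertices, $n$ edges and independent, identically distributed weights
in $\{1,\ldots,q\}$. Their proof is an ensemble analysis of the binary
code generated by the incidence matrix. In this paper, we prove the same
bound, for the same parameters, in a few lines and without codes. The
number of edges crossing a fixed bipartition is hypergeometric, and the
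union bound over bipartitions gives their formula term by term. As a
by-product, we determine when the bound is an equality, for at least
three vertices and a positive threshold.
\end{abstract}

\section{Introduction}

The minimum cut capacity $\lambda(G)$ of an undirected network $G$ is the
capacity of its narrowest bottleneck. When links appear at random and
have random capacities, a designer needs to know how likely it is that
$\lambda(G)$ meets a required rate $\delta$. Bounds that can be evaluated
for a network of a given finite size are especially useful.

Cuts in random graphs have a long history. Erd\H{o}s and R\'{e}nyi studied
connectivity by counting the graphs in which a set of vertices has no
edge to its complement \cite{ER}. Karger \cite{Karger} and Ramamoorthy et
al.\ \cite{RSW} obtained concentration results by estimating the tail
probability of each cut and summing over cuts.

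Yano and Wadayama analyzed network reliability by viewing the cut space
as a low-density generator-matrix code \cite{YW}. Wadayama and Fujii
carried this method over to weighted Erd\H{o}s--R\'{e}nyi graphs. Their
main theorem \cite[Theorem~2]{WF} is an explicit lower bound on the
accumulate distribution $\Pr[\lambda(G)\ge\delta]$; its case $\delta=1$
is equivalent to \cite[Lemma~4]{YW}. The proof passes through three lemmas
and an intermediate theorem on weight enumerators. Fujii and Wadayama
later treated $s$-$t$ cuts in graphs with a specified degree
distribution \cite{FW}. That paper is the closest to ours in method: it
sums over vertex subsets \cite[Eq.~(7)]{FW} and conditions on the cut-set
\cite[Eqs.~(12), (16)]{FW}, although both steps remain part of a
computation of code enumerators. We know of no published proof of the
theorem of \cite{WF} that dispenses with these enumerators.

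In this paper, we show that the bound of \cite{WF} is exactly the union
bound over bipartitions of the vertex set, and we prove it in that form.
The tool is the classical one of \cite{ER,Karger,RSW}, and we claim no
novelty for it. Our point is that it suffices for the whole theorem. The
complete proof is in Sections~\ref{sec:one} and~\ref{sec:main}, and it
uses no result from the works cited above.

\section{Preliminaries}

This section fixes the notation and recalls the ensemble of \cite{WF}.

\subsection{Notation and definitions}

Let $G$ be a simple undirected graph on $V=\{1,\ldots,k\}$, $k\ge2$, with
weighted edges. A \emph{cut} is an unordered bipartition
$\{X,V\setminus X\}$ with $\emptyset\ne X\subsetneq V$. A pair of vertices
\emph{crosses} the cut if exactly one of them lies in $X$. The \emph{cut
weight} $\omega(X)=\omega(V\setminus X)$ is the total weight of the
crossing edges, and the \emph{minimum cut capacity} is
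\[
\lambda(G)=\min_{\emptyset\ne X\subsetneq V}\omega(X).
\]
In particular, $\lambda(G)=0$ if $G$ is disconnected.

We write $N=\binom{k}{2}$, and $[x^w]g(x)$ for the coefficient of $x^w$ in
a polynomial $g$. As usual, $\binom{i}{j}=0$ if $j>i\ge0$.

\subsection{Random graph ensemble}
\label{sec:ensemble}

Fix integers $1\le n\le N$ and $q\ge1$, and a probability distribution
$\mu$ on $\{1,\ldots,q\}$ with generating function
\[
f(x)=\sum_{i=1}^{q}\mu(i)x^i .
\]
A member of the ensemble is a list of $n$ distinct edges $e_1,\ldots,e_n$
with weights $w_1,\ldots,w_n$, and its probability is
\[
P(G)=\frac{\mu(w_1)\cdots\mu(w_n)}{n!\binom{N}{n}}.
\]
Thus the edge set is a uniformly random $n$-subset of the $N$ vertex
pairs. Given the list of edges, the weights are independent with
distribution $\mu$.

\section{Ensemble analysis of cut weight}

We first find the distribution of the weight of one cut, and then sum
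over all cuts.

\subsection{Weight of a fixed cut}
\label{sec:one}

\begin{lemma}\label{lem:one}
If $X\subset V$ has size $u$, $1\le u\le k-1$, and $w\ge0$ is an integer,
then $\Pr[\omega(X)=w]$ equals
\begin{equation}\label{eq:one}
\sum_{v=0}^{n}
\frac{\binom{u(k-u)}{v}\binom{N-u(k-u)}{n-v}}{\binom{N}{n}}\,
[x^w]f(x)^v .
\end{equation}
\end{lemma}

\begin{IEEEproof}
An edge set with exactly $v$ crossing edges consists of $v$ of the
$u(k-u)$ crossing pairs and $n-v$ of the other pairs. Hence the fraction
in (\ref{eq:one}) is the probability that exactly $v$ edges cross. Given
any such list of edges, $\omega(X)$ is a sum of $v$ independent weights,
so its generating function is $f(x)^v$. Summing over $v$ gives
(\ref{eq:one}).
\end{IEEEproof}

\subsection{Lower bound on accumulate distribution}
\label{sec:main}

We can now prove the main theorem of \cite{WF}.

\begin{theorem}[Wadayama and Fujii]\label{thm:main}
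For the ensemble of Section~\ref{sec:ensemble} and every integer
$\delta\ge0$,
\begin{multline}\label{eq:main}
\Pr[\lambda(G)\ge\delta]\ge
1-\frac{1}{2\binom{N}{n}}
\sum_{w=0}^{\delta-1}\sum_{u=1}^{k-1}\binom{k}{u}\\
\times\sum_{v=0}^{n}\binom{u(k-u)}{v}\binom{N-u(k-u)}{n-v}[x^w]f(x)^v .
\end{multline}
\end{theorem}

\begin{IEEEproof}
We have $\lambda(G)<\delta$ exactly when some cut has weight in
$\{0,\ldots,\delta-1\}$. Each cut has two sides $X$, so the union bound
over cuts gives
\begin{equation}\label{eq:union}
\Pr[\lambda(G)<\delta]\le\frac12\sum_{w=0}^{\delta-1}\
\sum_{\emptyset\ne X\subsetneq V}\Pr[\omega(X)=w].
\end{equation}
There are $\binom{k}{u}$ sets $X$ of size $u$, and each contributes
(\ref{eq:one}) to the inner sum. Taking complements gives
(\ref{eq:main}).
\end{IEEEproof}

\subsection{Condition for equality}

The proof is now complete. Since (\ref{eq:union}) is its only inequality,
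we can also decide when nothing is lost.

\begin{proposition}\label{prop:equal}
In Theorem~\ref{thm:main}, assume $k\ge3$ and $\delta\ge1$. Let $a$ be the
least weight with $\mu(a)>0$, and let $t=\lfloor(\delta-1)/a\rfloor$. Then
(\ref{eq:main}) is an equality if and only if
\begin{equation}\label{eq:dense}
n>\binom{k-2}{2}+2t .
\end{equation}
\end{proposition}

\begin{IEEEproof}
Call a cut \emph{light} if its weight is less than $\delta$. The left side
of (\ref{eq:union}) is the probability that a light cut exists, and the
right side is the expected number of light cuts. Equality therefore holds
if and only if no graph of positive probability has two light cuts.

Suppose that such a graph exists. Each of its two light cuts is crossed
by at most $t$ edges. Together, the two cuts divide $V$ into three or
four non-empty parts. Merging two parts if necessary, we get three parts
of sizes $b_1,b_2,b_3\le k-2$. An edge crossing neither cut lies inside a
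part, so
\[
n-2t\le\sum_{i=1}^{3}\binom{b_i}{2}
\le\frac{k-2}{2}\sum_{i=1}^{3}(b_i-1)=\binom{k-2}{2}.
\]
Thus (\ref{eq:dense}) fails.

Conversely, suppose that (\ref{eq:dense}) fails. If $t\le k-2$, form $H$
from the complete graph on $\{3,\ldots,k\}$ by joining each of the
vertices $1$ and $2$ to $t$ of its vertices. If $t\ge k-1$, let $H$ be the
complete graph on $V$. In both cases $H$ has at least $n$ edges, and the
vertices $1$ and $2$ have degree at most $t$. Keep any $n$ edges of $H$
and give each the weight $a$. The resulting graph has positive
probability. The cuts defined by $\{1\}$ and $\{2\}$ have weight at most
$at<\delta$, and they are distinct because $k\ge3$.
\end{IEEEproof}

\section{Numerical result}

We illustrate both results by an example that can be checked by hand.
Take $k=n=4$ and the weight distribution used in \cite{WF},
\[
f(x)=0.1x+0.2x^2+0.4x^3+0.2x^4+0.1x^5 .
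\]
By Lemma~\ref{lem:one}, the generating functions of the weights of the
seven cuts add up to
\[
\frac{12f+54f^2+36f^3+3f^4}{15}=0.08x+0.196x^2+\cdots .
\]
The bound (\ref{eq:main}) is therefore $0.92$ for $\delta=2$ and $0.724$
for $\delta=3$.

Of the $15$ edge sets, $3$ are four-cycles and $12$ are triangles with a
pendant edge. We have $\lambda(G)\ge2$ unless there is a pendant edge of
weight $1$, so
\[
\Pr[\lambda(G)\ge2]=1-0.8\cdot0.1=0.92 .
\]
We have $\lambda(G)\ge3$ exactly when the cycle has at most one edge of
weight $1$ and the pendant edge, if any, has weight at least $3$. Hence
\begin{align*}
\Pr[\lambda(G)\ge3]&=0.2\cdot0.9477+0.8\cdot0.972\cdot0.7\\
&=0.73386 .
\end{align*}
The bound is exact for $\delta=2$ and strict for $\delta=3$, as
Proposition~\ref{prop:equal} predicts.

\section{Conclusion}

We have derived the Wadayama--Fujii bound from the distribution of a
single cut weight and one union bound.

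Two choices account for the saving over \cite{WF}. First, we sum over
bipartitions, which do not depend on the graph, instead of counting
distinct cut-sets, which do. This removes the incidence matrix, its row
space over $\mathbb{F}_2$, and the comparison between two weight
enumerators. Second, we record only how many edges cross a cut, and not
which labels they carry. This removes the symmetry reduction to a fixed
codeword and the count of ordered matrix columns, which in \cite{WF}
produce two factors $\binom{n}{v}$ that cancel. As a result, every factor
in (\ref{eq:main}) has a direct meaning: it accounts for the choice of the
cut, for the number of crossing edges, or for their total weight.

\end{document}
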